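\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sz}[1]{[\![#1]\!]}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Null controllability under constraints on the couplings]{Null Controllability of Backward Stochastic Parabolic Systems under Convex Semialgebraic Constraints on the Couplings: Necessary and Sufficient Conditions}
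\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ coupled backward stochastic parabolic equations with bounded adapted lower order coefficients, and ask which pointwise hypotheses on the couplings in the control region guarantee null controllability. A hypothesis consists of a closed convex semialgebraic set $\cK$ for the reaction and noise matrices $(A,B)$, and a space $\cV$ of convection matrices defined by off-diagonal zeros. Outside the control region the coefficients are arbitrary. If $\cK$ leaves the diagonal of $B$ free, all such systems are null controllable if and only if $\rank[A+V\,|\,B\,|\,D]=n$ on $\cK\times\cV$, where $D$ is the control matrix. If $\cK$ leaves the diagonal of $A$ free, they are null controllable with the usual estimate of the cost if and only if a finite-dimensional differential inclusion has no nonzero smooth solution. For a common principal part with scalar noise and convection, one control suffices for the whole class at all times if and only if the class is a cascade in some basis. The proofs rest on the ideal of polynomials in the adjoint state that the observation controls with a H\"older modulus.
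\end{abstract}
\maketitle

\noindent\textbf{Keywords:} Null controllability, stochastic parabolic systems, rank condition, strong structural controllability, \L{}ojasiewicz inequality.

\section{Introduction and main results}

Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\cF,\PP)$, and let $(\cF_t)_{t\ge0}$ be its augmented natural filtration. Adapted processes are taken progressively measurable, and $L^2_{\cF_t}(\Omega;\mathcal X)$, $L^2_\cF(0,T;\mathcal X)$ have their usual meaning. Let $G\subset\R^N$ be a smooth bounded connected open set, and let $G_0\Subset G$ be open and nonempty. For $T>0$ put
$$Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\partial G,\qquad Q_0=(0,T)\times G_0.$$
We write $\|\cdot\|$ for the $L^2(G)$ norm and $|\cdot|_\infty$ for the $L^\infty(\Omega\times Q)$ norm.

Fix $D\in\R^{n\times m}$ and $L=\diag(L_1,\dots,L_n)$, where $L_iv=\nabla\cdot(\beta^i\nabla v)$. The matrices $\beta^i=(\beta^i_{\mu\nu})$ are symmetric, adapted, uniformly elliptic, and bounded in $C^1([0,\infty);W^{1,\infty}(G))$ uniformly in $\omega$. We study the system
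\begin{equation}\label{sys}
\begin{cases}
dy+Ly\,dt=\Big(Ay+\displaystyle\sum_{\mu=1}^NC^\mu\partial_\mu y+BY+D\chi_{G_0}u\Big)dt+Y\,dW(t)&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(T)=y^T&\text{in }G,
\end{cases}
\end{equation}
where $A$, $B$ and $C=(C^1,\dots,C^N)$ are bounded adapted fields of $n\times n$ matrices. The system is \emph{null controllable at time $T$} if for every $y^T\in L^2_{\cF_T}(\Omega;L^2(G;\R^n))$ some $u\in L^2_\cF(0,T;L^2(G_0;\R^m))$ gives $y(0)=0$. It is \emph{approximately controllable} if, for every $y^T$, the states $y(0)$ are dense in $L^2(G;\R^n)$.

Boulite, Elgrou and Maniar \cite{BEM} proved null controllability for cascades. In their theorem $D=e_1$, the matrices $B$ and $C^\mu$ are upper triangular, $A$ vanishes below its subdiagonal, and each $a_{i+1,i}$ has a fixed sign and is bounded away from zero in the control region. They ask when the sign condition is necessary, and what holds for general $A,B,C,D$ \cite[Remarks 1.2 and 1.4]{BEM}.

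The controllability of a single system can depend on its coefficients far from $G_0$ \cite{ABGT}, so it is not decided by their values in $Q_0$. We therefore take these as questions about hypotheses: which constraints on the values in $Q_0$ force null controllability? Throughout the paper:
\begin{itemize}
\item $\cK$ is a nonempty closed convex set of pairs of $n\times n$ matrices. It is semialgebraic, that is, a finite union of sets defined by finitely many polynomial equations and inequalities.
\item $\cV$ is a linear space of $n\times n$ matrices that contains $I$ and all the values of the matrices $\boldsymbol\beta_{\mu\nu}=\diag(\beta^1_{\mu\nu},\dots,\beta^n_{\mu\nu})$.
\end{itemize}
The coefficients, and the system, are called \emph{admissible} if
\begin{equation}\label{adm}
(A,B)\in\cK\quad\text{and}\quad C^1,\dots,C^N\in\cV\qquad\text{a.e. in }\Omega\times Q_0 .
\end{equation}
Outside $Q_0$ they are only required to be bounded and adapted. We call $\cV$ a \emph{pattern space} if
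$$\cV=\{V:\ V_{ij}=0\text{ for }(i,j)\notin\mathcal P\}$$
for a set $\mathcal P$ containing all pairs $(i,i)$. This puts no restriction on the operators $L_i$. We say that $\cK$ \emph{leaves the diagonal of $A$ free} if it is invariant under adding diagonal matrices to $A$, and likewise for $B$. For each choice of signs, the hypothesis of \cite{BEM} is of this type, with a pattern space and both diagonals free.

The letters $C_0,k\ge1$ denote constants that may change from line to line and depend only on $G,G_0,L,D,\cK,\cV$. We consider the following property.
\begin{itemize}
\item[\textbf{(NC)}] There is $C_0$ such that, for all $T>0$, all admissible coefficients and all $y^T$, some control $u$ gives $y(0)=0$ and satisfies $\E\int_{Q_0}|u|^2\,dx\,dt\le \exp(C_0K)\,\E\|y^T\|^2$, where
$$K=1+T+\frac1T+|A|_\infty^{2/3}+|B|_\infty^2+|C|_\infty^2+T\big(|A|_\infty+|B|_\infty^2+|C|_\infty^2\big).$$
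\end{itemize}
This is the cost that \cite[Theorem 1.1]{BEM} gives for a single equation. Our first result is a rank condition of Hautus type.

\begin{thm}\label{thmRank}
Let $\cV$ be a pattern space, let $\cK$ leave the diagonal of $B$ free, and let $T_0>0$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\rank\,[\,A+V\,|\,B\,|\,D\,]=n$ for all $(A,B)\in\cK$ and all $V\in\cV$.
\item Property \textup{(NC)} holds.
\item Every admissible system is null controllable at time $T_0$.
\item Every admissible system is approximately controllable at time $T_0$.
\end{enumerate}
\end{thm}

When the diagonal of $B$ is constrained, the criterion becomes differential. A \emph{hidden curve} is a smooth map $(\zeta,\widehat A,\widehat B)$ from a nonempty open interval to $(\R^n\setminus\{0\})\times\cK$ such that
\begin{equation}\label{curve}
D^*\zeta=0,\qquad \zeta'=\widehat B^*\zeta,\qquad \widehat A^*\zeta\in\cV^*\zeta:=\{V^*\zeta:V\in\cV\}.
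\end{equation}

\begin{thm}\label{thmCurve}
Let $\cV$ be a pattern space. If there is no hidden curve, then \textup{(NC)} holds. If $\cK$ leaves the diagonal of $A$ free, the converse is also true.
\end{thm}

The third result requires no free diagonal. It identifies a setting in which the cascade hypothesis is necessary.

\begin{thm}\label{thmCommon}
Let $L_1=\dots=L_n$, $\cV=\R I$ and $\cK=\cA\times\R I$. Assume either that $m=1$, or that $\cA$ is a product of $n$ convex sets, one for each row of $A$. The following are equivalent.
\begin{enumerate}[(i)]
\item For every $T>0$ and every smooth $A:[0,T]\to\cA$, the ordinary differential system $y'=A(t)y+Du$ is controllable on $[0,T]$.
\item Property \textup{(NC)} holds.
\item For every $T>0$, every admissible system is null controllable at time $T$.
\end{enumerate}
If $m=1$, they are also equivalent to:
\begin{enumerate}[(i),start=4]
\item There is a basis $f_1=D,f_2,\dots,f_n$ of $\R^n$ in which every $A\in\cA$ vanishes below its subdiagonal and has positive subdiagonal entries.
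\end{enumerate}
\end{thm}

\begin{rmk}
Here are three examples with $D=e_1$. The conditions are imposed in $Q_0$, and entries of $A,B$ that are not mentioned are arbitrary.
\begin{enumerate}[1.]
\item If $A$ and $C$ are as in \cite{BEM}, then $[e_1\,|\,A+V]$ has a nonzero triangular minor of order $n$. So the cascade is null controllable for \emph{every} matrix $B$. We do not recover the finer exponents that \cite{BEM} obtains for the off-diagonal entries in the cost.
\item Let $n=3$, let $C$ be diagonal, and suppose
$$a_{31}=b_{21}=0,\qquad a_{21}+b_{31}\ge1,\qquad a_{23},a_{32}\ge1 .$$
A left null vector $\zeta$ of $[A+V|B|D]$ satisfies $\zeta_1=a_{21}\zeta_2=b_{31}\zeta_3=0$. So one of $\zeta_2,\zeta_3$ vanishes, and then the other does too. Theorem \ref{thmRank} applies, although the order in which the control reaches the equations may vary measurably with $(\omega,t,x)$.
\item Let $n=4$, let $C$ be diagonal, let $b_{ij}=0$ for distinct $i,j\ge2$, and suppose
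$$a_{21}=b_{31}=1,\quad a_{41}=b_{21}=0,\quad a_{31}=b_{41},\quad b_{22}-2b_{33}+b_{44}\ge1,\quad a_{43}\ge1 .$$
On a hidden curve, $\zeta_1=\zeta_2+a_{31}\zeta_3=\zeta_3+a_{31}\zeta_4=0$, hence $\zeta_2\zeta_4=\zeta_3^2$. Differentiating gives $\zeta_3=0$. Then $\zeta_2=0$ and $a_{43}\zeta_4=0$, a contradiction. So Theorem \ref{thmCurve} applies. Here the first relation that the observation yields among $\zeta_2,\zeta_3,\zeta_4$ is quadratic.
\end{enumerate}
\end{rmk}

For hypotheses on single entries, the rank condition is combinatorial. Let the columns of $D$ be the vectors $e_i$, $i\in I_0$, and let $\cV$ be a pattern space. Declare each off-diagonal entry of $A$ and of $B$ to be \emph{zero}, \emph{free} or \emph{definite} in $Q_0$. Definite means $\ge a_0$ throughout or $\le-a_0$ throughout, with $a_0>0$ fixed and either sign allowed. Diagonal entries are free. Mark the indices in $I_0$, and apply the following rules as long as possible.
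\begin{itemize}
\item Suppose $j$ is marked, exactly one entry $b_{ij}$ with $i$ unmarked is not declared zero, and this entry is definite. Then mark $i$.
\item Do the same with $A$ in place of $B$, provided $(i',j)\notin\mathcal P$ for every unmarked $i'$.
\end{itemize}

\begin{cor}\label{corForcing}
For any $T>0$, all systems of the declared form are null controllable at time $T$ if and only if every index is eventually marked.
\end{cor}

For deterministic parabolic systems, rank conditions are known when the matrices do not depend on $x$. See \cite{ABDG1,ABDG2}, and \cite{ALL,CLB} for recent extensions. For bounded space-dependent couplings the basic result is the cascade theorem of Gonz\'alez-Burgos and de Teresa \cite{GT}. The algebraic method of Duprez and Lissy \cite{DL} covers other structures, but it differentiates the coefficients.

In the stochastic case, the scalar theory rests on the Carleman estimates of Tang and Zhang \cite{TZ}. Backward cascades were treated in \cite{LL,F1,BEM}. Fadili \cite{F2} found a necessary and sufficient condition, in terms of words in $A$ and $B$, for constant matrices, a common Laplacian and no convection. That paper also describes an earlier result of Fadili and Maniar on two equations linked by a signed noise coefficient. We know of no earlier necessary and sufficient condition for general classes of measurable couplings, even without noise.

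In finite dimensions, controllability of all systems with a given pattern is called strong structural controllability \cite{MY,RHS}, and it is described by zero forcing \cite{MZC}. The marking rules above are zero forcing, with a second rule for the noise and a restriction due to convection.

\medskip
The adjoint of \eqref{sys} is
\begin{equation}\label{adj}
\begin{cases}
dz-Lz\,dt=\Big(-A^*z+\displaystyle\sum_{\mu=1}^N\partial_\mu(C^{\mu*}z)\Big)dt-B^*z\,dW(t)&\text{in }Q,\\
z=0&\text{on }\Sigma,\\
z(0)=z^0\in L^2(G;\R^n).
\end{cases}
\end{equation}
Both systems are well posed in the energy class (see \cite{BEM}), and It\^o's formula gives
\begin{equation}\label{dual}
\E\int_Gy^T\cdot z(T)\,dx-\int_Gy(0)\cdot z^0\,dx=\E\int_{Q_0}u\cdot D^*z\,dx\,dt .
\end{equation}

All our positive results come from one criterion, valid for any $\cK$ and $\cV$ as above. A \emph{hidden manifold} is a nonempty connected analytic submanifold $M\subset\ker D^*\setminus\{0\}$, possibly a point, with an analytic map $(\widehat A,\widehat B):M\to\cK$ such that
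\begin{equation}\label{manifold}
\widehat B(\zeta)^*\zeta\in T_\zeta M,\qquad \widehat A(\zeta)^*\zeta\in\spn(\cV^*M)\qquad\text{for all }\zeta\in M .
\end{equation}

\begin{prop}\label{propObs}
Suppose there is no hidden manifold. Then, for all $T>0$ and all admissible coefficients, the solutions of \eqref{adj} satisfy
\begin{equation}\label{obs}
\E\|z(T)\|^2\le\exp(C_0K)\,\E\int_{Q_0}|D^*z|^2\,dx\,dt ,
\end{equation}
and \textup{(NC)} holds.
\end{prop}

The main step is a local estimate, which takes the place of the successive eliminations in \cite[Lemma 2.3]{BEM}. Fix an open cube $\cO\Subset G_0$ of side $h_0\le1$, and put
$$R=1+|A|_\infty+|B|_\infty^2+|C|_\infty^2 .$$

\begin{thm}\label{thmLocal}
Suppose there is no hidden manifold and the coefficients are admissible. Let $0<h\le\min(h_0,1/R)$, $[s,s+2h]\subset[0,T]$ and $Q'=[s+h,s+2h]\times\overline\cO$. Then every solution of \eqref{adj} satisfies, for all $\varepsilon\in(0,1)$,
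\begin{equation}\label{local}
\E\int_{Q'}|z|^2\,dx\,dt\le\varepsilon\,\E\|z(s)\|^2+C_0(\varepsilon h)^{-k}\,\E\int_{Q'}|D^*z|^2\,dx\,dt .
\end{equation}
\end{thm}

To prove it, we consider all polynomials $p$ for which $p(z)$ is controlled by a power of the observation. They form an ideal. Separating drifts from martingale parts produces further relations, and these involve only local averages of $(A,B)$, which lie in $\cK$. The \L{}ojasiewicz inequality then removes the coefficients from the relations without differentiating them. It follows that the zero set of the ideal lies in $\{0\}$ or contains a hidden manifold.

The use of an ideal closed under real radicals is modelled on Kohn's subelliptic multipliers \cite{Ko}. The separation of drift and martingale parts is an elementary form of Norris's lemma \cite{No}. Hidden manifolds are analogous to the zero dynamics of nonlinear control theory \cite{Is}.

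\begin{rmk}
Let $L_1=\dots=L_n$, $\cV=\R I$ and $\cK=\{(A,B)\}$. The span of a hidden manifold is then a nonzero subspace of $\ker D^*$ invariant under $A^*$ and $B^*$. So Proposition \ref{propObs} contains the sufficiency of the word condition of \cite{F2}. It allows a random variable principal part, and the matrices need only be constant in $Q_0$.
\end{rmk}

\begin{rmk}
Convexity cannot be dropped. Let $n=2$, $D=e_1$ and $L_1=L_2$, and let $\cV$ consist of the diagonal matrices. The set $\{|a_{21}|=1\}$ satisfies the rank condition. Take $a_{21}=\operatorname{sign}\sin(t/\varepsilon)$ and all other coefficients zero. If $v$ is a positive Dirichlet solution of $\partial_tv=L_1v$, then $z=(-\int_0^ta_{21},1)\,v$ solves \eqref{adj} and $z_1=O(\varepsilon)$. Hence \eqref{obs} fails.
\end{rmk}

Section \ref{secLocal} proves Theorem \ref{thmLocal}, and Section \ref{secObs} proves Proposition \ref{propObs}. Section \ref{secNec} constructs the counterexamples and completes the proofs of the characterizations.

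\section{The local estimate: Proof of Theorem \ref{thmLocal}}\label{secLocal}

A \emph{configuration} consists of $T$, admissible coefficients, numbers $s,h$ as in Theorem \ref{thmLocal}, an event $\Omega_0\in\cF_s$ of positive probability, and a deterministic $z^s\in C_c^\infty(G;\R^n)$ with $\|z^s\|=1$. Until the last paragraph of this section, $z$ is the solution of the adjoint equation on $[s,s+2h]$ with $z(s)=z^s$, and $\PP$, $\E$ are conditioned on $\Omega_0$. The process $W(t)-W(s)$ is still a Brownian motion. No constant depends on the configuration.

\subsection{H\"older continuity}
Put $\ell=N+3$. We use the following consequence of Krylov's $L^p$ theory for divergence form equations \cite{K2} and his embedding theorem \cite[Theorem 7.2]{K1}. Let $v$ be a weak solution on $(s,s+2h)\times G$ of
\begin{equation}\label{scalar}
dv-L_iv\,dt=(F_0+\nabla\cdot F)\,dt+F_1\,dW(t),
\end{equation}
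with $v(s)=0$, and let $v,F_0,F,F_1$ be supported in a fixed compact subset of $G$. Since $\ell>N+2$, there is $\alpha=\alpha(N)\in(0,1)$ such that
\begin{equation}\label{krylov}
\E|v|^\ell_{C^\alpha([s,s+2h]\times\overline G)}\le C_0\,\E\int_s^{s+2h}\!\!\int_G\big(|F_0|+|F|+|F_1|\big)^\ell\,dx\,dt .
\end{equation}

\begin{lm}\label{lmHolder}
We have $\E|z|^4_{C^\alpha(Q')}\le C_0h^{-k}$ and $\E\int_{Q'}|\nabla z|^2\,dx\,dt\le C_0$.
\end{lm}

\begin{proof}
Since $hR\le1$, It\^o's formula for $\|z\|^2$ and $\|z\|^\ell$ gives the gradient bound and $\sup_t\E\|z(t)\|^\ell\le C_0$.

We next check that $z$ is $\ell$-integrable in $(\omega,t,x)$. Define $f_a$ by $f_a(0)=f_a'(0)=0$ and $f_a''(\sigma)=\min(|\sigma|,a)^{\ell-2}$. Uniformly in $a>0$,
$$f_a''(z_i)|z|^2+|f_a'(z_i)||z|\le C_0\sum_jf_a(z_j).$$
Apply It\^o's formula \cite{K3} to $\sum_i\int_Gf_a(z_i)\,dx$. The convection terms are absorbed by ellipticity and Young's inequality. Gronwall's lemma bounds the expectation independently of $a$, and we let $a\to\infty$.

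Take a smooth cutoff $0\le\eta\le1$ that equals $1$ on $Q'$ and vanishes near $t=s$ and outside a fixed compact subset of $G$. Choose it with $|\partial_t\eta|\le C_0/h$ and with first and second space derivatives bounded by $C_0$. For $\xi=\eta^\ell$ we have
$$\xi L_iz_i=L_i(\xi z_i)-\nabla\cdot(2z_i\beta^i\nabla\xi)+z_iL_i\xi .$$
Thus $\xi z_i$ solves \eqref{scalar} with $|F_0|+|F|+|F_1|\le C_0h^{-1}\eta^{\ell-2}|z|$. By \eqref{krylov}, $\Theta=\E|\xi z|^\ell_{C^\alpha}$ is finite. Since $\eta^{\ell(\ell-2)}|z|^\ell=|\xi z|^{\ell-2}|z|^2$, H\"older's inequality gives
$$\Theta\le C_0h^{-\ell}\,\E\Big[\sup|\xi z|^{\ell-2}\int_s^{s+2h}\|z\|^2dt\Big]\le C_0h^{-\ell}\,\Theta^{1-2/\ell}.$$
So $\Theta\le C_0h^{-\ell^2/2}$. This proves the lemma because $\ell\ge4$.
\end{proof}

Put $H=1+|z|_{C^\alpha(Q')}+|\nabla z|_{L^2(Q')}$. Then $\E H\le C_0h^{-k}$.

\subsection{Small random variables}
Let $r\in(0,h]$, and let $\delta\in(0,1]$ be any number such that
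\begin{equation}\label{delta}
\E\int_{Q'}|D^*z|^2\,dx\,dt\le\delta .
\end{equation}
Configurations with no such $\delta$ are treated at the end. Write $\sz X=\E\min(|X|,1)$. Consider a random variable $X$ that depends on the configuration and possibly on $r$. We call it
$$\text{\emph{moderate} if }\ |X|\le C_0(H/r)^k,\qquad\quad\text{\emph{small} if }\ \sz X\le C_0r^{-k}\delta^{1/k},$$
for some $C_0,k$ independent of the configuration, of $r$ and of $\delta$. Both properties persist when $k$ is increased.

\begin{lm}\label{lmRules}
\begin{enumerate}[(a)]
\item A sum of at most $C_0r^{-k}$ uniformly small variables is small. If $X$ is small, so are $|X|^a$ for fixed $a>0$ and the product of $X$ with a moderate variable.
\item Suppose $X$ does not depend on $r$, and $|X|\le C_0(H/h)^kr^\alpha+X_r$ for every $r\in(0,h]$, where $X_r$ is small. Then $X$ is small.
\end{enumerate}
\end{lm}

\begin{proof}
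(a) The quantity $\sz\cdot$ is subadditive, and $\sz{|X|^a}\le\sz X^{\min(a,1)}$. For products, use
$$\sz{(H/r)^kX}\le\PP(H/r>\lambda)+\lambda^k\sz X$$
with $\lambda=\delta^{-1/(2k^2)}$, together with Markov's inequality.

(b) Since $\min(x,1)\le x^{1/k}$, for $k$ large enough we have
$$\sz X\le C_0\,r^{\alpha/k}\,\E(H/h)+C_0r^{-k}\delta^{1/k}.$$
Take $r=h\delta^{1/(2k^2)}$. This gives $\sz X\le C_0h^{-k'}\delta^{1/k'}$ for some $k'$, which implies smallness.
\end{proof}

\begin{lm}\label{lmNorris}
Let $dX=b\,dt+\sigma\,dW$ be a real It\^o process on an interval $J=[t_1,t_2]\subset[s,s+2h]$, and let $\Gamma$ be any event. Suppose that $\int_J|b|\,dt$ is moderate and $\chi_\Gamma\sup_J|X|$ is small. Then $\chi_\Gamma\int_J\sigma^2dt$ and $\chi_\Gamma\int_Jb\,dt$ are small.
\end{lm}

\begin{proof}
Let $0<a\le1\le\lambda$ and $U(t)=\int_{t_1}^t\sigma\,dW$. Let $\tau$ be the first time in $J$ at which $|X|\ge a$ or $\int_{t_1}^t|b|\ge\lambda$, with $\tau=t_2$ if there is none. It\^o's formula for $X^2$ gives
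$$\E\int_{t_1}^\tau\sigma^2dt\le a^2+2a\lambda\le3a\lambda.$$
Together with Doob's inequality, this yields
$$\sz{\chi_\Gamma\big(\textstyle\int_J\sigma^2dt+\sup_JU^2\big)}\le15a\lambda+\PP\big(\chi_\Gamma\sup_J|X|\ge a\big)+\PP\big(\textstyle\int_J|b|\,dt\ge\lambda\big).$$
For $k$ large enough, the last two terms are at most $C_0r^{-k}\delta^{1/k}/a$ and $C_0r^{-k}\lambda^{-1/k}$. The choice $a=\delta^{1/(2k)}$, $\lambda=\delta^{-1/(4k)}$ shows that the variable on the left is small. Finally, $\int_Jb\,dt=X(t_2)-X(t_1)-U(t_2)$.
\end{proof}

\subsection{The ideal of observed polynomials}
Define
$$\cJ=\Big\{p\in\R[\zeta_1,\dots,\zeta_n]:\ \sup_{Q'}|p(z)|\text{ is small}\Big\}.$$
Smallness is a statement about all configurations at once, so $\cJ$ depends only on the fixed data. By Lemma \ref{lmRules}(a), $\cJ$ is an ideal. Every point of $Q'$ lies in a space-time cube of side $r$ contained in $Q'$. Hence
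$$\sup_{Q'}|D^*z|\le C_0Hr^\alpha+r^{-(N+1)/2}|D^*z|_{L^2(Q')} .$$
By \eqref{delta} and Lemma \ref{lmRules}, the components of $D^*\zeta$ belong to $\cJ$. By Hilbert's basis theorem, $\cJ$ has a finite set of generators $p_j$, which we fix.

We use the \L{}ojasiewicz inequality in the following form \cite[Proposition 2.6.2 and Theorem 2.6.6]{BCR}. If $\Phi,q$ are continuous semialgebraic functions on a closed semialgebraic set, and $q$ vanishes wherever $\Phi$ does, then on that set
\begin{equation}\label{loj}
|q(w)|^{k_1}\le c\,(1+|w|)^{k_2}|\Phi(w)|
\end{equation}
for some positive $c,k_1,k_2$.

\begin{lm}\label{lmKey}
Let $g$ be a polynomial and $S\subset\R^n$ a subspace such that the polynomial $g(\zeta)\,(Vv)\cdot\zeta$ belongs to $\cJ$ for all $V\in\cV$ and $v\in S^\perp$. Let $Z'$ be the set of $\zeta\in\R^n$ for which some $(\widehat A,\widehat B)\in\cK$ satisfies
\begin{equation}\label{Zprime}
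p_j(\zeta)=0\ \text{ and }\ \nabla p_j(\zeta)\cdot\widehat B^*\zeta=0\ \text{ for all }j,\qquad g(\zeta)\widehat A^*\zeta\in S .
\end{equation}
Then every polynomial that vanishes on $Z'$ belongs to $\cJ$.
\end{lm}

\begin{proof}
Cover $Q'$ by at most $C_0r^{-N-1}$ closed cubes $J\times\mathcal B\subset Q'$ of side $r$, and fix one of them. All bounds below are uniform in the cube. Choose a smooth $\varphi\ge0$, supported in the interior of $\mathcal B$, with $\int\varphi\,dx=1$ and with derivatives of order at most two bounded by $C_0r^{-N-2}$. Since $\cK$ is closed and convex,
$$(\overline A,\overline B)=\frac1r\int_J\int_{\mathcal B}\varphi\,(A,B)\,dx\,dt\in\cK\qquad\text{a.s.}$$
Let $\zeta$ be the value of $z$ at any point of the cube. Then $|z-\zeta|\le C_0Hr^\alpha$ on the cube. Below, $X_r$ denotes small variables that do not depend on the chosen point.

\smallskip
\emph{Step 1: the noise.} Let $p$ be one of the $p_j$, and set $X(t)=\int\varphi\,p(z(t))\,dx$. Then $\sup_J|X|$ is small. Put $F^i=((C^{\mu*}z)_i)_{1\le\mu\le N}$. We have $dX=b\,dt+\sigma\,dW$, with
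\begin{align*}
\sigma&=-\int\varphi\,\nabla p(z)\cdot B^*z\,dx,\\
b&=-\sum_i\int(\beta^i\nabla z_i+F^i)\cdot\nabla\big(\varphi\,(\partial_ip)(z)\big)\,dx
+\int\varphi\Big(\tfrac12\nabla^2p(z)(B^*z,B^*z)-\nabla p(z)\cdot A^*z\Big)dx .
\end{align*}
To justify this, mollify $z$ in $x$, apply It\^o's formula and integrate by parts. One can pass to the limit because, on $J\times\operatorname{supp}\varphi$, the mollifications converge uniformly and their gradients converge in $L^2$.

The variable $\int_J|b|\,dt$ is moderate. By Lemma \ref{lmNorris} with $\Gamma=\Omega$, the variable $\int_J\sigma^2dt$ is small, and hence so is $r^{-1}\int_J\sigma\,dt$. Replacing $z$ by $\zeta$ in this average gives
\begin{equation}\label{noise}
|\nabla p_j(\zeta)\cdot\overline B^*\zeta|\le C_0(H/h)^kr^\alpha+X_r .
\end{equation}

\emph{Step 2: the drift.} Let $v$ belong to a fixed basis of $S^\perp$, and let $\Pi$ be the orthogonal projection onto $\cV v$. By assumption, $\sup_{Q'}|g(z)\Pi z|$ is small. Let $\Gamma$ be the event that $|g(z)|\ge r$ on the whole cube. Then $\chi_\Gamma\sup_{J\times\mathcal B}|\Pi z|$ is small.

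Now set $X(t)=\int\varphi\,v\cdot z(t)\,dx$. Its drift is
$$b=e-\int\varphi\,v\cdot A^*z\,dx,\qquad e=\int z\cdot\Big(\sum_{\mu,\nu}\partial_\mu(\boldsymbol\beta_{\mu\nu}\partial_\nu\varphi)-\sum_\mu C^\mu\partial_\mu\varphi\Big)v\,dx .$$
The matrix in parentheses belongs to $\cV$ almost everywhere, and so does $I$. Therefore
$$|X|+|e|\le C_0r^{-k}\sup_{J\times\mathcal B}|\Pi z| .$$
Moreover $\int_J|b|\,dt$ is moderate. Lemma \ref{lmNorris} shows that $\chi_\Gamma\int_Jb\,dt$ is small, and hence so is
$$\chi_\Gamma\,\frac1r\int_J\int\varphi\,v\cdot A^*z\,dx\,dt.$$
Outside $\Gamma$ we have $|g(\zeta)|\le r+C_0H^kr^\alpha$. In both cases,
\begin{equation}\label{drift}
|g(\zeta)\,v\cdot\overline A^*\zeta|\le C_0(H/h)^kr^\alpha+X_r .
\end{equation}

\emph{Step 3: elimination of the coefficients.} On $\R^n\times\cK$ define
$$\Phi(\zeta,\widehat A,\widehat B)=\sum_j\big(|p_j(\zeta)|+|\nabla p_j(\zeta)\cdot\widehat B^*\zeta|\big)+\sum_v|g(\zeta)\,v\cdot\widehat A^*\zeta| ,$$
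where $v$ runs over the basis of $S^\perp$. A polynomial $q(\zeta)$ that vanishes on $Z'$ vanishes wherever $\Phi$ does. Apply \eqref{loj} at $(\zeta,\overline A,\overline B)$, whose norm is at most $C_0H/h$. Using \eqref{noise}, \eqref{drift} and $p_j\in\cJ$, we obtain
$$\sup_{J\times\mathcal B}|q(z)|^{k_1}\le C_0(H/h)^kr^\alpha+X_r .$$
By Lemma \ref{lmRules}(a), the same bound holds for the supremum over $Q'$. Parts (b) and (a) of that lemma give $q\in\cJ$.
\end{proof}

\subsection{Proof of Theorem \ref{thmLocal}}
We recall some facts from \cite[Chapters 2 and 3]{BCR}.
\begin{itemize}
\item Projections of semialgebraic sets are semialgebraic. A semialgebraic set has the same dimension as its Zariski closure.
\item Let $Z_1$ be an irreducible real algebraic set of dimension $d$. Its proper algebraic subsets, including its singular set, have smaller dimension. Its nonsingular points form an analytic manifold of dimension $d$. The tangent space is the common kernel of the differentials of the polynomials vanishing on $Z_1$.
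\item A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a semialgebraic analytic manifold is analytic on a dense open subset.
\end{itemize}

Let $Z\subset\ker D^*$ be the real zero set of $\cJ$. In Lemma \ref{lmKey} we always have $Z'\subset Z$. Taking $g=0$ there shows that $\cJ$ is the ideal of all polynomials vanishing on $Z$.

We claim that $Z\subset\{0\}$. Otherwise $Z$ has an irreducible component $Z_1\not\subset\{0\}$. Choose a polynomial $g$ that vanishes on the other components, on the singular set of $Z_1$ and at $0$, but not identically on $Z_1$. Put $S=\spn(\cV^*Z_1)$. For $V\in\cV$ and $v\in S^\perp$, the polynomial $g(\zeta)\,v\cdot V^*\zeta$ vanishes on $Z$. It therefore belongs to $\cJ$, and Lemma \ref{lmKey} applies.

Let $Z''=Z'\cap\{g\ne0\}$. This is a semialgebraic set of nonzero nonsingular points of $Z_1$. If a polynomial $q$ vanishes on $Z''$, then $qg$ vanishes on $Z'$, so $qg\in\cJ$. By irreducibility, $q$ vanishes on $Z_1$. Thus $Z''$ is Zariski dense in $Z_1$, and it contains a nonempty open subset of the manifold of nonsingular points.

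Choose a connected open subset $M$ of that manifold, contained in $Z''$, on which a selection $(\widehat A,\widehat B)$ satisfying \eqref{Zprime} is analytic. Since $M$ is Zariski dense in $Z_1$, the two sets have the same span. Hence
$$\widehat A(\zeta)^*\zeta\in S=\spn(\cV^*M)\qquad\text{for }\zeta\in M.$$
If $p$ vanishes on $Z_1$, then $gp\in\cJ$, so on $Z$ its gradient is a combination of the $\nabla p_j$. Thus \eqref{Zprime} gives $g(\zeta)\nabla p(\zeta)\cdot\widehat B(\zeta)^*\zeta=0$ on $M$. Since $p$ is arbitrary, $\widehat B(\zeta)^*\zeta\in T_\zeta M$. So $M$ is a hidden manifold, contrary to the hypothesis. This proves the claim.

It follows that $\zeta_1,\dots,\zeta_n\in\cJ$, so $X=\sup_{Q'}|z|$ is small. We have $X^2\le(1+X)^2\min(X,1)$. Taking $r=h$ and using the Cauchy--Schwarz inequality, Lemma \ref{lmHolder} and Young's inequality, we get
$$\E X^2\le C_0h^{-k}\delta^{1/k}\le\varepsilon+C_0(\varepsilon h)^{-k'}\delta .$$
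Since $|Q'|\le1$, this proves \eqref{local} for every configuration in which the left side of \eqref{delta} is at most $1$. For the others, \eqref{local} follows from $\E X^2\le C_0h^{-k}$.

Return now to the original probability. By homogeneity and summation over a finite partition of $\Omega$ in $\cF_s$, inequality \eqref{local} holds whenever $z(s)$ is a simple $\cF_s$-measurable variable with values in $C_c^\infty(G;\R^n)$. Such variables are dense in $L^2_{\cF_s}(\Omega;L^2(G;\R^n))$, and both sides depend continuously on $z(s)$. This completes the proof. \qed

\section{Observability and null controllability: Proof of Proposition \ref{propObs}}\label{secObs}

Put $\cE(t)=\E\|z(t)\|^2$. By It\^o's formula and ellipticity,
\begin{equation}\label{energy}
e^{-C_0Rt}\|z(t)\|^2\quad\text{is a supermartingale.}
\end{equation}

We use the Carleman estimate of \cite[Theorem 2.1]{BEM}; see also \cite{BBEM}. Let $J=(s,s+\tau)$ with $\tau\le1$. Put $\gamma(t)=[(t-s)(s+\tau-t)]^{-1}$ and $\theta=e^{-\lambda\gamma(t)w(x)}$, where $w$ is a suitable fixed positive continuous function on $\overline G$. For $\lambda\ge C_0\tau$, every weak Dirichlet solution of \eqref{scalar} on $J$ satisfies
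\begin{equation}\label{carleman}
\begin{split}
\E\int_J\!\int_G\theta^2(\lambda\gamma)^3v^2\le{}& C_0\,\E\int_J\!\int_\cO\theta^2(\lambda\gamma)^3v^2\\
&+C_0\,\E\int_J\!\int_G\theta^2\Big(F_0^2+(\lambda\gamma)^2\big(|F|^2+F_1^2\big)\Big).
\end{split}
\end{equation}
The estimate is stated there for $s=0$. Its constants involve the $\beta^i$ only through their bounds and ellipticity, so the case $s>0$ follows by conditioning on $\cF_s$.

Let
$$\tau_*=\min\Big(T,\ h_0,\ \big(1+|A|_\infty^{2/3}+|B|_\infty^2+|C|_\infty^2\big)^{-1}\Big),$$
and let $0<\tau\le\tau_*$. Note that $R\le\tau^{-2}$. Apply \eqref{carleman} to each $z_i$, with $\lambda$ a large fixed multiple of $\tau$, and add the results. Since $\lambda\gamma\ge4\lambda/\tau^2$, the source terms are absorbed by the left side. The weight $\theta^2(\lambda\gamma)^3$ is at most $C_0$, and it is at least $e^{-C_0/\tau}$ on the middle half of $J$. With \eqref{energy}, this gives
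\begin{equation}\label{full}
\cE(s+\tau)\le e^{C_0/\tau}\,\E\int_s^{s+\tau}\!\!\int_\cO|z|^2\,dx\,dt .
\end{equation}

Let $[t,t+\tau]\subset[0,T]$, and apply \eqref{full} on its second half. Split that half into $\lceil1/\tau\rceil$ intervals of equal length $h$. Then $\tau^2/4\le h\le\tau^2/2$, so Theorem \ref{thmLocal} applies to each of them, with a starting time in $[t,t+\tau]$. Using \eqref{energy} again, we find $c,k\ge1$, depending only on the fixed data, such that
$$\cE(t+\tau)\le e^{c/\tau}\Big(\varepsilon\,\cE(t)+\varepsilon^{-k}\,\E\int_t^{t+\tau}\!\!\int_{G_0}|D^*z|^2\Big),\qquad 0<\varepsilon<1 .$$

We finish with the telescoping argument of Miller \cite{Mi}. Take $\varepsilon=e^{-2c/\tau}$, and put $c'=(2k+1)c$ and $\kappa=c'/(c'+c)$. Then
$$e^{-c'/\tau}\cE(t+\tau)-e^{-c'/(\kappa\tau)}\cE(t)\le\E\int_t^{t+\tau}\!\!\int_{G_0}|D^*z|^2 .$$
Sum this over the intervals $[\kappa^{j+1}\tau_*,\kappa^j\tau_*]$, $j\ge0$. Since $\cE$ is bounded,
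$$\cE(\tau_*)\le\exp\Big(\frac{c'}{(1-\kappa)\tau_*}\Big)\,\E\int_{Q_0}|D^*z|^2\,dx\,dt .$$
As $\cE(T)\le e^{C_0RT}\cE(\tau_*)$ and $1/\tau_*+RT\le C_0K$, we obtain \eqref{obs}.

By \eqref{obs}, the linear functional $D^*z|_{Q_0}\mapsto\E\int_Gy^T\cdot z(T)\,dx$ is well defined on a subspace of $L^2_\cF(0,T;L^2(G_0;\R^m))$. Its squared norm is at most $e^{C_0K}\E\|y^T\|^2$. Represent it by a control $u$ of the same norm. Then \eqref{dual} gives $y(0)=0$, which proves (NC). \qed

\medskip
Conversely, (NC) implies \eqref{obs}: take $y^T=z(T)$ in \eqref{dual}. The same identity shows that if a solution of \eqref{adj} has $D^*z=0$ in $Q_0$ and $z(T)\neq0$, then \eqref{sys} is neither null nor approximately controllable. We call such a solution \emph{invisible}.

\section{The characterizations: Proofs of Theorems \ref{thmRank}--\ref{thmCommon}}\label{secNec}

\subsection{Solutions attached to a hidden curve}\label{secConstr}
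Fix an open set $G_1$ with $G_0\Subset G_1\Subset G$.

\begin{lm}\label{lmProfile}
For each $i$ there is an adapted function $0<\phi_i\le1$, equal to $1$ in $G_1$ and with deterministic initial value, that is a weak Dirichlet solution of
$$\partial_t\phi_i-L_i\phi_i=\nabla\cdot(c_i\phi_i)-a_i\phi_i .$$
Here $a_i$ and $c_i$ are adapted, vanish in $G_1$, and are bounded on bounded time intervals.
\end{lm}

\begin{proof}
Take $\psi\in C^\infty(\overline G)$ with $0<\psi\le1$ in $G$, and with $\psi=0$ and $\nabla\psi\ne0$ on $\partial G$. Then
$$L_i(\psi^2)=2\beta^i\nabla\psi\cdot\nabla\psi+2\psi L_i\psi\ge-C_0\psi^2 .$$
Let $v_i$ be the Dirichlet solution of $\partial_tv_i=L_iv_i$ with $v_i(0)=\psi^2$. By comparison, $e^{-C_0t}\psi^2\le v_i\le1$. Take $\eta\in C_c^\infty(G;[0,1])$ equal to $1$ on $G_1$, and set $\phi_i=\eta+(1-\eta)v_i\ge v_i$. Then
$$\partial_t\phi_i-L_i\phi_i=\nabla\cdot(2v_i\beta^i\nabla\eta)-(1+v_i)L_i\eta .$$
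So we may take $c_i=2v_i\beta^i\nabla\eta/\phi_i$ and $a_i=(1+v_i)L_i\eta/\phi_i$.
\end{proof}

Let $\cV$ be a pattern space. Then
\begin{equation}\label{pattern}
\cV^*\zeta=\spn\{e_j:\ (i,j)\in\mathcal P\text{ for some }i\text{ with }\zeta_i\ne0\},
\end{equation}
which depends only on the support of $\zeta$.

Let $(\zeta,\widehat A,\widehat B)$ be a hidden curve. Near a parameter where the number of nonzero coordinates is maximal, the support of $\zeta$ is constant. After a translation, we may assume that it is constant on $[-a,a]$. By \eqref{curve} and \eqref{pattern}, there is a smooth $V:[-a,a]\to\cV$ with $V^*\zeta=\widehat A^*\zeta$.

For $\rho\ge1$, let
$$d\xi=-\rho\,\xi\,dt-dW,\qquad\xi(0)=0,$$
and let $\tau$ be the exit time of $\xi$ from $(-a,a)$. Define diagonal matrices by
$$\Lambda_{ii}(\sigma)=\frac{\rho\,\sigma\zeta_i'(\sigma)-\frac12\zeta_i''(\sigma)}{\zeta_i(\sigma)},\qquad \widetilde\Lambda_{ii}(\sigma)=\frac{\zeta_i'(\sigma)}{\zeta_i(\sigma)}$$
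for $i$ in the support, and by $0$ otherwise. Take $\varrho\in C_c^\infty(G_1)$ with $\varrho(x)=x_1$ in $G_0$. With all functions of $\sigma$ evaluated at $\xi(t\wedge\tau)$, set
\begin{equation}\label{coeff}
\begin{gathered}
A=(\partial_1\varrho)\widehat A+\Lambda+\diag(a_i),\qquad B=\chi_{G_1}\widehat B+\chi_{G\setminus G_1}\widetilde\Lambda,\\
C^1=\varrho V+\diag(c_i^1),\qquad C^\mu=\diag(c_i^\mu)\quad(\mu\ge2).
\end{gathered}
\end{equation}
In $Q_0$ we have $(A,B)=(\widehat A+\Lambda,\widehat B)$ and $C^\mu\in\cV$. So these coefficients are admissible if $\Lambda=0$ or if $\cK$ leaves the diagonal of $A$ free.

Let $z$ solve \eqref{adj} with $z_i^0=\zeta_i(0)\phi_i(0)$. We claim that
\begin{equation}\label{explicit}
z_i(t,x)=\zeta_i(\xi(t))\,\phi_i(t,x)\qquad\text{for }t\le\tau\wedge T .
\end{equation}
Indeed, by It\^o's formula the right side satisfies
$$dz_i-L_iz_i\,dt=\big(\nabla\cdot(c_iz_i)-a_iz_i-\Lambda_{ii}z_i\big)dt-\widetilde\Lambda_{ii}z_i\,dW .$$
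In $G_1$ it equals $\zeta(\xi)$, and $\widehat B^*\zeta=\zeta'=\widetilde\Lambda\zeta$. The two terms of \eqref{adj} that contain $\varrho$ add up to $(\partial_1\varrho)(V^*\zeta-\widehat A^*\zeta)=0$. So \eqref{explicit} follows from uniqueness. In particular, $D^*z=0$ in $G_0$ up to time $\tau$.

\subsection{Proof of Theorem \ref{thmCurve}}
Suppose that $M$ is a hidden manifold. By analyticity, the coordinates that do not vanish identically on $M$ are all nonzero on a dense open subset. On this subset $\cV^*\zeta=\spn(\cV^*M)$, by \eqref{pattern}. An integral curve there of the tangent field $\widehat B(\zeta)^*\zeta$ is a hidden curve. So if there is no hidden curve, Proposition \ref{propObs} gives (NC).

Conversely, suppose that there is a hidden curve and that $\cK$ leaves the diagonal of $A$ free. Use the coefficients \eqref{coeff} with $T=\rho^{-1/2}$. Constants may now depend on the curve, but not on $\rho$. We have $|A|_\infty\le C_0\rho$ and $|B|_\infty+|C|_\infty\le C_0$, so $K\le C_0\rho^{2/3}$.

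The function $f(\sigma)=e^{\rho\sigma^2/2}$ satisfies $\frac12f''-\rho\sigma f'\le\frac\rho2f$. Hence $e^{-\rho t/2}f(\xi(t))$ is a supermartingale, and
$$\PP(\tau\le T)\le\exp\big(\tfrac12\rho T-\tfrac12\rho a^2\big).$$
By \eqref{explicit}, and by \eqref{energy} applied from time $\tau$,
$$\E\int_{Q_0}|D^*z|^2\,dx\,dt\le C_0e^{C_0\rho T}\,\PP(\tau\le T)\le\exp\big(C_0\rho^{1/2}-\tfrac12\rho a^2\big).$$
On the other hand,
$$\E\|z(T)\|^2\ge|G_0|\,\PP(\tau>T)\min_{[-a,a]}|\zeta|^2,$$
which stays bounded below as $\rho\to\infty$. So \eqref{obs} fails for large $\rho$, whatever its constant. Hence (NC) fails. \qed

\subsection{Proofs of Theorem \ref{thmRank} and Corollary \ref{corForcing}}

\begin{proof}[Proof of Theorem \ref{thmRank}]
Suppose there is a hidden curve, and take a parameter near which the support of $\zeta$ is constant. There $\widehat B^*\zeta=\widetilde\Lambda\zeta$ and $\widehat A^*\zeta=V^*\zeta$, with $\widetilde\Lambda$ diagonal and $V\in\cV$. The pair $(\widehat A,\widehat B-\widetilde\Lambda)$ lies in $\cK$, and $\zeta$ is a left null vector of $[\widehat A-V\,|\,\widehat B-\widetilde\Lambda\,|\,D]$. So (i) excludes hidden curves, and it implies (ii) by Theorem \ref{thmCurve}.

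Clearly (ii) implies (iii). It also implies (iv). Indeed, if $D^*z=0$ in $(0,T_0)\times G_0$, then \eqref{obs} gives $z(t)=0$ for all $t\in(0,T_0]$. So $z^0=0$, and density follows from \eqref{dual}.

If (i) fails, a nonzero left null vector gives a constant hidden curve. In Section \ref{secConstr} we may then take $a=\tau=\infty$, and $\Lambda=0$. The coefficients \eqref{coeff} are admissible, and \eqref{explicit} is an invisible solution on $(0,T_0)$. So (iii) and (iv) fail.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corForcing}]
Theorem \ref{thmRank} applies to each choice of signs for the definite entries. If $\zeta$ is a left null vector of $[A+V|B|D]$, induction on the marking shows that $\zeta_i=0$ for every marked $i$. So the rank condition holds if all indices are marked.

Suppose instead that the process stops with a nonempty unmarked set $I_1$. In each column $j$ of $B$ and of $A+V$, we can choose the entries with rows in $I_1$ to have sum zero. If $j\in I_1$, use the diagonal entry. If $j\notin I_1$, no rule applies. Hence the entries in question are all zero, or one is free, or at least two are definite, or (for $A+V$) an entry of $V$ is available. With these choices, $\sum_{i\in I_1}e_i$ is a left null vector.
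\end{proof}

\subsection{Proof of Theorem \ref{thmCommon}}
Clearly (ii) implies (iii). If (i) fails, there is a nonzero solution of $\zeta'=-A(t)^*\zeta$ with $D^*\zeta=0$ on some $[0,T]$. Take this $A$ and $B=C=0$. With $v_1$ as in the proof of Lemma \ref{lmProfile}, $z=\zeta(t)v_1(t,x)$ is an invisible solution. So (iii) implies (i).

Assume (i). Then the following situation is impossible:
\begin{itemize}
\item[$(*)$] There are a nonzero subspace $S\subset\ker D^*$, a nonempty relatively open set $U\subset S$ and a smooth map $A:U\to\cA$ with $A(\zeta)^*\zeta\in S$ for all $\zeta\in U$.
\end{itemize}
Indeed, a nonzero local solution of $\zeta'=-A(\zeta)^*\zeta$ in $U$ would contradict (i).

\smallskip
\emph{Independent rows.} Suppose $M$ is a hidden manifold, and let $S=\spn M$. Choose a nonempty open subset of $M$ on which each coordinate is positive, negative or identically zero. By analyticity it spans $S$, so it contains a basis $\zeta^1,\dots,\zeta^d$ of $S$. Put $A^l=\widehat A(\zeta^l)$ and
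$$U=\Big\{\sum_lt_l\zeta^l:\ t_1,\dots,t_d>0\Big\}.$$
For $\zeta=\sum_lt_l\zeta^l\in U$, define $A(\zeta)$ row by row. If $\zeta_i\ne0$, its $i$th row is the convex combination of the $i$th rows of the $A^l$ with weights $t_l\zeta^l_i/\zeta_i$. If $\zeta_i=0$, it is the $i$th row of $A^1$. Then $A(\zeta)\in\cA$ depends smoothly on $\zeta$, and
$$A(\zeta)^*\zeta=\sum_lt_l\,A^{l*}\zeta^l\in S .$$
This is $(*)$. So there is no hidden manifold, and (ii) follows from Proposition \ref{propObs}.

\smallskip
\emph{One control.} We first prove (iv). By (i), $f_1=D\ne0$. Suppose that independent vectors $f_1,\dots,f_j$, with $j<n$, satisfy
$$Af_i\in\spn(f_1,\dots,f_i)+(0,\infty)f_{i+1}\qquad\text{for all }i<j\text{ and }A\in\cA .$$
Let $S=\{f_1,\dots,f_j\}^\perp$, and let $P$ be the orthogonal projection of the convex set $\cA f_j$ onto $S$. For $\zeta\in S$ and $A\in\cA$, we have $A^*\zeta\in S$ if and only if $Af_j\cdot\zeta=0$.

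If $0\in P$, then $(*)$ holds with a constant matrix. Suppose $P$ contains independent vectors $w_0,w_1$, coming from $A_0,A_1\in\cA$. Let $U=\{\zeta\in S:w_0\cdot\zeta<0<w_1\cdot\zeta\}$. Then $(*)$ holds with the convex combination $A(\zeta)$ of $A_0,A_1$ for which $A(\zeta)f_j\cdot\zeta=0$. Both cases are excluded,so by convexity $P$ lies in an open ray $(0,\infty)f_{j+1}$. This proves (iv) by induction.

Finally, assume (iv) and let $M$ be a hidden manifold. If $M$ is orthogonal to $f_1,\dots,f_j$ with $j<n$, then \eqref{manifold} gives $\widehat A(\zeta)f_j\cdot\zeta=0$ on $M$. So $M$ is orthogonal to $f_{j+1}$. Starting from $f_1=D$, we get $M\subset\{0\}$, a contradiction. Hence (iv) implies (ii), by Proposition \ref{propObs}. \qed

\begin{rmk}\label{rmkDiff}
For a general convex set $\cA$, statement (i) of Theorem \ref{thmCommon} does not imply (iii). Let $n=6$, $D=[e_1|e_2|e_3]$ and $L_i=\Delta$. Let $\cA$ consist of the matrices given by
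$$A^*\zeta=\big(\zeta_4-a\zeta_6,\ \zeta_5-b\zeta_6,\ a\zeta_4+b\zeta_5-\zeta_6,\ -\zeta_4,\ -\zeta_5,\ 0\big),\qquad a,b\in[-1,1].$$
If $\zeta'=-A(t)^*\zeta$ and $D^*\zeta=0$, then $\zeta_4^2+\zeta_5^2=\zeta_6^2$. The left side is a multiple of $e^{2t}$ and the right side is constant, so $\zeta=0$. Thus (i) holds.

However, $w=(0,0,0,\cos x_1,\sin x_1,1)$ satisfies $\Delta w=A^*w$ with $(a,b)=(\cos x_1,\sin x_1)$. Put $z=\phi_1w$, and take $\eta\in C_c^\infty(G_1)$ equal to $1$ on $G_0$. Using Lemma \ref{lmProfile} and $\nabla\phi_1=(1-\eta)\nabla\phi_1$, we get
$$\partial_tz-\Delta z+A^*z=F_0+\nabla\cdot F,$$
where $F_0,F$ vanish in $Q_0$ and are bounded by a multiple of $|z|=\sqrt2\,\phi_1$. These terms can be written into the coefficients outside $Q_0$. So $z$ is an invisible solution of an admissible system.
\end{rmk}

\section{Conclusion}

We have determined which closed convex semialgebraic constraints on $(A,B)$ in the control region, together with a pattern for the convection, guarantee null controllability when the diagonal of $B$ is free. When the diagonal of $A$ is free, we have done the same for null controllability with the cost in (NC). For a common principal part, scalar noise and convection, and one control, the cascade structure is the only possibility.

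These results concern classes of systems. The counterexamples for Theorems \ref{thmRank} and \ref{thmCurve} use the freedom of the coefficients outside the control region. Two questions are not settled here. When the diagonal of $B$ is constrained, we do not know whether a class with a hidden curve can be null controllable at a higher cost. For a common principal part and a general convex set, Remark \ref{rmkDiff} shows that an exact criterion must take the diffusion into account, and we have only the sufficient condition of Proposition \ref{propObs}.

\end{document}
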